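# Convex remedial models, approximate equilibria, and sharp thresholds for multi-leader-follower market games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Fukushima proposed to replace a multi-leader-follower game by a convex remedial model. We determine how close a tractable remedy can come, in the worst case, to an equilibrium of the original game for the two kinds of markets that motivated their proposal. For any number of Cournot firms with convex costs on a lossless network with affine demands, one convex program yields independent lotteries against which no deviation raises a firm's expected profit by more than a factor arbitrarily close to $1+\frac12\ln\kappa$. Here $\kappa$ depends only on the demand slopes and equals the number $n$ of demand nodes when the slopes agree. Attaining $(\frac12-\delta)\ln n$ is NP-hard, even on DC networks. For pay-as-bid games with bids linear in their parameters and compact convex bid sets containing zero, a second convex program limits each leader's gain to a fraction arbitrarily close to $1/e$ of its revenue bound, under every tie-breaking rule. Any smaller fraction is NP-hard. When the numerical data are polynomially bounded, both programs can be solved to inverse-polynomial accuracy by a randomized method with polynomially many market clearings. Unless NP = coNP, no remedial model whose solutions can be checked in polynomial time beats these thresholds.

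**Keywords:** Leader-follower games, remedial models, approximate Nash equilibrium, conjectural variations, electric power markets, hardness of approximation

## 1 Introduction

In an electricity market, a few dominant firms act first and an operator or arbitrager reacts. Each firm then faces a nonconvex program with equilibrium constraints, and a pure equilibrium may fail to exist [4, 6, 21]. Pang and Fukushima [21] proposed to solve a convex surrogate instead, which they called a remedial model. They gave conditions under which such a model has a solution. They also showed by example that some choices are sensible, whereas others leave the leaders with conflicting expectations. How to choose the model, and how much a leader can gain by departing from its solution in the true game, remained open.

Later work has studied stationary and local equilibria [14], shared-constraint formulations [17], and penalty reformulations [13]. Carvalho et al. [8] proved that deciding existence is $\Sigma_2^p$-hard for leaders with separate followers. Kapron and Samieefar [15] proved PPAD-completeness for a general formulation of remedial equilibria. Applied studies usually fix a conjecture about how the network responds [10, 19], and the predictions depend strongly on that conjecture [20]. We know of no earlier polynomial-time method that bounds the gain from global deviations for arbitrarily many firms anticipating a congested network.

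This paper gives such a method and proves matching lower bounds. It covers the two market types of [21, Section 5].

* For Cournot firms with convex costs on a lossless network with affine demands, we let each firm draw its conjecture at random. One convex program then gives an equilibrium up to a factor arbitrarily close to $1+\frac12\ln\kappa$ (Theorem 4). With $n$ demand nodes of equal slope, $\kappa=n$, and the factor $(\frac12-\delta)\ln n$ is NP-hard (Theorem 9).
* For a wider class that includes pay-as-bid markets with linear bids, we shrink each leader's strategy set at random. For any $\alpha\ge1$, no deviation then earns more than $\alpha$ times the leader's profit plus $e^{-\alpha}B$, up to an arbitrarily small error, where $B$ bounds the leader's revenue (Theorem 6). The coefficient $e^{-\alpha}$ is optimal for every $\alpha$ unless P = NP (Theorem 10).

The guarantees do not depend on the number of leaders, and the follower always responds exactly. The lower bounds also cover every remedy with checkable solutions (Corollary 11), including the polyhedral models of [21] with quadratic objectives.

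Several ingredients have precedents. For a single seller, logarithmic guarantees are known in toll setting [23] and through single or random prices [2, 5]. The constant $1/e$ and the log-uniform lottery appear in the minimax-regret pricing of Bergemann and Schlag [3]. Our lower bounds use the equal-revenue curve of auction theory. The use of a quadratic regularizer to compare profit with surplus is related to Carlier's inequality [7]. Potentials for Cournot games are discussed by Slade [24], and our convex program is a team problem in the sense of Radner [22]. Our contribution is to show that one team problem gives all the leaders their guarantees simultaneously, and that the resulting constants are the computational thresholds. Recent work on other market models includes concave network Cournot games without a follower [11], hardness for Bertrand networks [12], and approximate price equilibria in data markets [9].

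The results have limits. They concern market games and not the general games of [21, Section 4]. The guarantees hold for expected profits and not for each realization of a lottery. The lower bounds arise already with one leader, so they do not say what is possible when global best responses are available at no cost.

## 2 Market games

Leader $\nu=1,\dots,N$ chooses $x^\nu\in X^\nu\subset\Re^{n_\nu}$. Write $X\equiv\prod_\nu X^\nu$. The follower then selects $y=(y^\nu)$ from a nonempty response set $Y(x)$, and leader $\nu$ earns
$$(x^\nu)^Ty^\nu-c_\nu(x^\nu).$$
We call this a *market game* if the following assumptions hold.

**Convexity assumption.** Each $X^\nu$ is compact and convex and contains $0$. Each $c_\nu:X^\nu\to\Re_+$ is convex, with $c_\nu(0)=0$.

**Value assumption.** There is a function $W:X\to\Re$ such that
$$W(x')\le W(x)+y^T(x'-x),\qquad\forall\,x,x'\in X,\ y\in Y(x).\tag{1}$$

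**Boundedness assumption.** There are constants $D$ and $G$ such that $\|z\|\le D$ on each $X^\nu$, every response satisfies $\|y^\nu\|\le G$, and $c_\nu$ has a subgradient of norm at most $G$ at each point.

Thus $W$ is concave and Lipschitz continuous. Leader $\nu$'s *revenue bound* is
$$B_\nu\equiv\sup\{z^Ty^\nu: z\in X^\nu,\ x\in X,\ y\in Y(x)\}\in[0,DG].$$

A *lottery profile* $\mathbf x=(\mathbf x^\nu)$ consists of independent random vectors, where $\mathbf x^\nu$ takes finitely many values in $X^\nu$. Against such a profile, the optimistic and pessimistic profits of $z\in X^\nu$ are
$$\overline\pi_\nu(z)\equiv \mathrm E\sup_{y\in Y(z,\mathbf x^{-\nu})}z^Ty^\nu-c_\nu(z),\qquad \underline\pi_\nu(z)\equiv \mathrm E\inf_{y\in Y(z,\mathbf x^{-\nu})}z^Ty^\nu-c_\nu(z).$$
For $\alpha\ge1$ and $\varepsilon=(\varepsilon_\nu)$, the profile is an *$(\alpha,\varepsilon)$-equilibrium* if
$$\overline\pi_\nu(z)\le\alpha\,\mathrm E\,\underline\pi_\nu(\mathbf x^\nu)+\varepsilon_\nu,\qquad\forall\,z\in X^\nu,\ \forall\,\nu.\tag{2}$$
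A scalar $\varepsilon$ denotes a common tolerance. In (2), deviations receive the most favorable response and the lottery receives the least favorable one. The inequality therefore holds under every tie-breaking rule, and also when the leaders anticipate different responses, as they may in [21].

Our analysis compares profit with the concave *surplus*
$$f_\nu(z)\equiv\mathrm E\,[\,W(z,\mathbf x^{-\nu})-W(0,\mathbf x^{-\nu})\,]-c_\nu(z).$$

**Lemma 1** For $z\in X^\nu$, $\sigma\in(0,1)$, and $s,s'\in[0,1]$:

(a) $\overline\pi_\nu(z)\le f_\nu(z)$;

(b) $\underline\pi_\nu(\sigma z)\ge\frac{\sigma}{1-\sigma}\,[f_\nu(z)-f_\nu(\sigma z)]$;

(c) $f_\nu(sz)\le sB_\nu$ and $|f_\nu(sz)-f_\nu(s'z)|\le2DG\,|s-s'|$.

*Proof.* Fix a realization of the rivals' strategies and suppress it. For $y\in Y(z)$, inequality (1) gives $z^Ty^\nu\le W(z)-W(0)$, which yields (a). For $y\in Y(\sigma z)$, it gives $W(z)-W(\sigma z)\le(1-\sigma)z^Ty^\nu$. Moreover, $c_\nu(\sigma z)\le\sigma c_\nu(z)$ can be rewritten as
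$$c_\nu(\sigma z)\le\tfrac{\sigma}{1-\sigma}\,[c_\nu(z)-c_\nu(\sigma z)].$$
These two facts yield (b). The first part of (c) follows from (1) at $x^\nu=0$ and from $c_\nu\ge0$. The second follows from the bounds on responses and subgradients. □

### 2.1 Instance I: Competitive bidding

Let $\mathcal Q$ be compact, and let $U$ and $b^\nu$ be continuous on $\mathcal Q$. Given the bid parameters $x$, the operator chooses $q$ to
$$\text{maximize }\ U(q)-\sum_\nu(x^\nu)^Tb^\nu(q)\quad\text{subject to }q\in\mathcal Q.\tag{3}$$
Each leader is paid its bid, so $Y(x)=\{(b^\nu(q))_\nu: q\text{ solves (3)}\}$. Condition (1) holds with $W$ equal to the negative of the optimal value. Problem (3) need not be convex. This is the model of [21, Section 5.1] with bids that are linear in their parameters.

### 2.2 Instance II: Cournot firms on a network

There are $n$ demand nodes, and $x^\nu\in X^\nu\subset\Re^n_+$ lists firm $\nu$'s sales at these nodes. At node $j$ the price is $p_j=a_j-\beta_jd_j$, where $\beta_j>0$. The net consumption $d_j$ is unrestricted in sign. Given the total sales $S\equiv\sum_\nu x^\nu$, the follower chooses the net imports $r$ that attain
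$$V(S)\equiv\max_r\Big\{\sum_j\big(a_jd_j-\tfrac12\beta_jd_j^2\big)-C(r):\ d=S+r\Big\}.\tag{4}$$
The function $C$ is closed, proper, and convex. The network is lossless, meaning that $Q(r)=0$ whenever $C(r)<\infty$, where $Q(z)\equiv\sum_jz_j$. The maximizer in (4) is unique, and every firm receives the resulting prices $y^\nu=p(S)$.

If $C$ is the indicator function of the imports that the grid can carry, we obtain nodal pricing on a congested network. If $C$ is the least cost of shipping, the optimality conditions of (4) are those of the arbitrager in [21, Section 5.2], with shipping charges equal to shipping costs. Define
$$L\equiv\max_j\beta_j,\qquad\mu\equiv\Big(\sum_j1/\beta_j\Big)^{-1},\qquad\kappa\equiv L/\mu.$$
Equal slopes give $\kappa=n$.

**Lemma 2** For all $S,\Delta\in\Re^n$,
$$\tfrac\mu2\,Q(\Delta)^2\le V(S)+p(S)^T\Delta-V(S+\Delta)\le\tfrac12\sum_j\beta_j\Delta_j^2.$$
If $\Delta\le0$, the right side is at most $\frac L2Q(\Delta)^2$.

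*Proof.* Let $(d,r)$ be optimal at $S$, and let $(d',r')$ be optimal at $S+\Delta$. Using $r$ at $S+\Delta$ gives the upper bound. Optimality at $S$ means $p(S)\in\partial C(r)$. Expanding the quadratic about $d$, we obtain
$$V(S+\Delta)\le V(S)+p(S)^T\Delta-\tfrac12\sum_j\beta_j(d_j'-d_j)^2.$$
Since $Q(d'-d)=Q(\Delta)$, the Cauchy-Schwarz inequality gives the lower bound. The last assertion is immediate. □

In particular, (1) holds with $W(x)=V(\sum_\nu x^\nu)$.

## 3 A randomized remedial model

A *scheme* consists of finitely many types $k$ and a random factor $\rho$ with finitely many values in $(0,1]$. Type $k$ has a probability $\lambda_k>0$, a scale $t_k\in(0,1]$, and a conjecture $\theta_k\ge0$. Nonzero conjectures are used only in Instance II.

Leader $\nu$ has one decision vector $\xi^\nu_k$ for each type. It draws a type $k_\nu$ and a copy $\rho_\nu$ of $\rho$, all draws being independent, and plays $\mathbf x^\nu\equiv\rho_\nu\,\xi^\nu_{k_\nu}$. The remedial model is the convex program
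$$\begin{aligned}&\text{maximize }\ \Psi(\xi)\equiv\mathrm E\Big[W(\mathbf x)-\sum_\nu c_\nu(\mathbf x^\nu)-\sum_\nu\tfrac12\theta_{k_\nu}Q(\xi^\nu_{k_\nu})^2\Big]\\&\text{subject to }\ \xi^\nu_k\in t_kX^\nu,\qquad\forall\,\nu,k.\end{aligned}\tag{5}$$
A *$\delta$-solution* is a feasible point whose value is within $\delta$ of the optimum. We identify it with its lottery profile.

Given a feasible $\xi$, fix a leader and drop the index $\nu$ from $f$, $\xi_k$, and the profits. Put
$$h_k(z)\equiv\mathrm E f(\rho z)-\tfrac12\theta_kQ(z)^2,\qquad M_k\equiv\max_{z\in t_kX^\nu}h_k(z),\qquad\delta_k\equiv M_k-h_k(\xi_k)\ge0.$$

**Lemma 3** At a $\delta$-solution, $\sum_k\lambda_k\delta_k\le\delta$ for every leader.

*Proof.* By independence, $\Psi$ equals $\sum_k\lambda_kh_k(\xi_k)$ plus terms that do not involve this leader's variables. Replacing each $\xi_k$ by a maximizer of $h_k$ raises $\Psi$ by $\sum_k\lambda_k\delta_k$. □

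All types of a leader face the same surplus function $f$. Their optimal values can therefore be compared, and the proofs below use this to form a telescoping sum.

### 3.1 Random conjectures

Consider Instance II with $t_k=1$ and $\rho=1$. The optimality conditions of (5) are those of firms that expect their prices to fall at the rate $\theta_k$ as their total sales rise. The value $\theta=\mu$ treats the price differences between nodes as fixed. For a firm selling only at node $j$, the value $\theta=\beta_j$ treats the flows as fixed. These are the two customary simplifications [19, 20]. We randomize over the range between them.

**Theorem 4** In Instance II, let $0<\tau\le1$ and $\omega\equiv1+2\tau$. Let $K$ be the least nonnegative integer with $\omega^K\ge\kappa$, and let $\alpha\equiv1+K\tau$. Use the types $k=0,\dots,K$ with $t_k=1$, $\rho=1$, and
$$\theta_k=\mu\omega^k,\qquad\lambda_k=\tau/\alpha\ \ (k<K),\qquad\lambda_K=1/\alpha.$$
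Then
$$\alpha\le(1+\tau)\big(1+\tfrac12\ln\kappa\big).$$
For $0\le\delta\le1$, every $\delta$-solution of (5) is an $(\alpha,\varepsilon)$-equilibrium with $\varepsilon=\alpha\sqrt\delta\,(1+1/\tau+n\theta_KD^2)$. In particular, every optimal solution is an $(\alpha,0)$-equilibrium.

*Proof.* We have $K\le1+\ln\kappa/\ln\omega$ and $\ln\omega\ge2(\omega-1)/(\omega+1)=2\tau/(1+\tau)$. These give the bound on $\alpha$.

Fix a firm. The response is unique, so we write $\pi$ for its expected profit. Put $\pi_k\equiv\pi(\xi_k)$ and $Q_k\equiv Q(\xi_k)$, and note that $Q_k^2\le nD^2$ and $\theta_K\ge L$.

Let $z\in X^\nu$. Apply Lemma 2 at the total sales that result when the firm plays $z$, and take expectations. The lower bound with $\Delta=-z$ gives
$$\pi(z)\le f(z)-\tfrac\mu2Q(z)^2=h_0(z)\le M_0.\tag{6}$$
The upper bound with $\Delta=-sz$, together with $c_\nu((1-s)z)\le(1-s)c_\nu(z)$, gives
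$$f((1-s)z)\ge f(z)-s\,\pi(z)-\tfrac L2s^2Q(z)^2,\qquad 0<s\le1.\tag{7}$$
Taking $s=1$ and $z=\xi_K$ in (7) shows that $h_K(\xi_K)\le\pi_K$. Hence
$$M_K\le\delta_K+\pi_K.\tag{8}$$
For any $k$ and any $s\in(0,1]$, inequality (7) also gives
$$\delta_k\ge h_k((1-s)\xi_k)-h_k(\xi_k)\ge s\,(\theta_kQ_k^2-\pi_k)-\tfrac12(L+\theta_k)s^2Q_k^2.$$
Therefore
$$\theta_kQ_k^2\le\pi_k+\delta_k/s+s\,n\theta_KD^2.\tag{9}$$
For $k<K$, the vector $\xi_k$ is available to type $k+1$, so
$$M_k-M_{k+1}\le\delta_k+\tfrac12(\theta_{k+1}-\theta_k)Q_k^2=\delta_k+\tau\,\theta_kQ_k^2.\tag{10}$$
Sum (10) over $k<K$, and use (8) and (9). By Lemma 3 and $\lambda_k\ge\tau/\alpha$,
$$M_0\le\alpha\sum_{k=0}^K\lambda_k\pi_k+\alpha\big(\delta/\tau+\delta/s+s\,n\theta_KD^2\big).$$
Take $s=\sqrt\delta$, or let $s\downarrow0$ if $\delta=0$. In view of (6), this proves (2). □

By (6), the number $M_0$ bounds the best deviation in the instance at hand, and this bound may be much better than the worst-case one.

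**Example 5** Let one firm with zero cost and ample capacity sell at one of $n$ nodes, each with price $1-d_j$. The true slope of its price is $b=1$ if there are no lines, and $b=1/n$ if transmission is unlimited. Under a fixed conjecture $\theta>0$, the firm sells $1/(b+\theta)$. Its optimal profit exceeds the resulting profit by the factor $(b+\theta)^2/(4b\theta)$. For every $\theta$, this factor is at least $\sqrt n/4$ on one of the two networks. Each customary conjecture loses at least $n/4$ on one of them. □

### 3.2 Random restrictions

In a general market game the response can jump, and no curvature bounds are available. We now set the conjectures to zero and randomize the size of the strategy sets. The factor $\rho$ protects the leaders against unfavorable ties.

**Theorem 6** In any market game, let $\alpha\ge1$, let $J\ge\alpha$ be an integer, and put $K\equiv J^2$ and $\sigma\equiv K/(K+\alpha)$. Use $K$ equally likely types $k=0,\dots,K-1$ with $t_k=\sigma^k$ and $\theta_k=0$. Let $\rho$ be uniform on $\{\sigma,\sigma^2,\dots,\sigma^J\}$. Then every $\delta$-solution of (5) is an $(\alpha,\varepsilon)$-equilibrium with
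$$\varepsilon_\nu=e^{-\alpha}B_\nu+7\alpha DG/J+J^2\delta.$$

*Proof.* Fix a leader. All the functions $h_k$ equal $h(z)\equiv J^{-1}\sum_{j=1}^Jf(\sigma^jz)$. Define $M_K$ as the maximum of $h$ on $\sigma^KX^\nu$. Let
$$P_k\equiv J^{-1}\sum_{j=1}^J\underline\pi(\sigma^j\xi_k)$$
be the pessimistic profit of type $k$. Since $\sigma/(1-\sigma)=K/\alpha$, applying Lemma 1(b) to each term gives
$$\frac\alpha KP_k\ge\frac{f(\xi_k)-f(\sigma^J\xi_k)}J.$$
On the other hand,
$$h(\xi_k)-h(\sigma\xi_k)=\frac{f(\sigma\xi_k)-f(\sigma^{J+1}\xi_k)}J.$$
By Lemma 1(c) and $1-\sigma\le\alpha/K$, the two right sides differ by at most $4\alpha DG/(JK)$. Since $\sigma\xi_k\in\sigma^{k+1}X^\nu$, it follows that
$$\frac\alpha KP_k\ge M_k-\delta_k-M_{k+1}-\frac{4\alpha DG}{JK}.$$
Summing over $k$ and using Lemma 3, we obtain
$$\alpha\,\mathrm E\,\underline\pi(\mathbf x^\nu)\ge M_0-M_K-J^2\delta-4\alpha DG/J.\tag{11}$$

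It remains to bound the two end values. For $z\in X^\nu$, Lemma 1(a), Lemma 1(c), and $1-\sigma^J\le\alpha/J$ give
$$M_0\ge h(z)\ge f(z)-2\alpha DG/J\ge\overline\pi(z)-2\alpha DG/J.$$
Lemma 1(c) also gives $M_K\le\sigma^KB_\nu$. The number $K\ln(1+\alpha/K)$ is nonnegative and lies between $\alpha-\alpha^2/(2K)$ and $\alpha$. Hence
$$\sigma^K\le e^{-\alpha}+\alpha^2/(2K)\le e^{-\alpha}+\alpha/J.$$
Substituting these bounds into (11) and using $B_\nu\le DG$ completes the proof. □

For $\alpha=1$, the gain from deviating is at most $B_\nu/e$ plus a term that can be made arbitrarily small. If $X^\nu$ is a box $[0,\bar x^\nu]$, costs vanish, and $y\ge0$, then $\xi_k^\nu=t_k\bar x^\nu$ solves (5). In that special case the lottery is a discrete form of the one in [3].

### 3.3 Solving the model

The expectation in (5) has exponentially many terms when $N$ is large, but it can be sampled. By a *market clearing* we mean the computation of one element of $Y(x)$.

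**Theorem 7** (a) Consider a scheme with $K'$ types, and let $\delta>0$ and $\zeta\in(0,1)$. Put $G'\equiv2G+nD\max_k\theta_k$, omitting the last term if all conjectures vanish. With probability at least $1-\zeta$, a $\delta$-solution of (5) can be found with
$$T=\big\lceil K'\,(NDG'/(\delta\zeta))^2\big\rceil$$
market clearings. Each clearing is accompanied by one cost subgradient and one projection per leader.

(b) In Instance II, fix $N$ and a rational $\tau$. Suppose that the data are rational, that $C$ and the sets $X^\nu$ are polyhedral, and that the costs are polyhedral or quadratic. Then the $(\alpha,0)$-equilibrium of Theorem 4 can be computed exactly in deterministic polynomial time.

*Proof.* (a) We use the following standard bound [18]. Suppose that a concave function is maximized over a compact convex set that contains $0$ and lies within distance $D_0$ of it. Suppose also that unbiased stochastic supergradients of norm at most $G_0$ are available. After $T$ projected steps from $0$ with stepsize $D_0/(G_0\sqrt T)$, the average iterate has expected optimality gap at most $D_0G_0/\sqrt T$.

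To obtain a supergradient, draw all types and factors, and clear the market at the resulting $x$. In block $(\nu,k_\nu)$ place the vector
$$\rho_\nu(y^\nu-c_\nu')-\theta_{k_\nu}Q(\xi^\nu_{k_\nu})\mathbf 1,\qquad c_\nu'\in\partial c_\nu(x^\nu),$$
and place zero in the other blocks. By (1), its expectation is a supergradient of $\Psi$. We may take $G_0=\sqrt N\,G'$ and $D_0=\sqrt{NK'}\,D$. Markov's inequality gives the claim.

(b) Introduce one copy of the follower's variables for each of the $(K+1)^N$ type profiles. Since $K=O(1+\ln\kappa)$, problem (5) becomes a convex quadratic program of polynomial size, which is solvable in polynomial time [16]. □

For any number of leaders, the vanishing error terms in Theorems 4 and 6 can thus be brought below $\varepsilon$ with polynomially many clearings. The polynomial is in $N$, $D$, $G$, $1/\varepsilon$, and $1/\zeta$, together with $n$, $L$, $\ln\kappa$, and $1/\tau$ for Theorem 4, or $\alpha$ for Theorem 6. For rational linear or convex quadratic subproblems, each step takes polynomial time if the point is rounded to sufficiently many digits before it is projected. Each leader updates its variables using only its own cost and its own component $y^\nu$.

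## 4 Limits of tractable remedies

An algorithm must output a lottery as a list of rational points and probabilities. Both reductions below use one leader with zero cost. In both, $D$ and $G$ are polynomially bounded, as are $L$ and $\kappa$ in the first, so Theorem 7 gives polynomial-time algorithms on the same instances.

Each reduction produces a rational threshold $\vartheta$ with the following *gap property*:

* On a negative instance, $\overline\pi(x)\le\vartheta$ for every strategy $x$.
* On a positive instance, every approximate equilibrium of the stated quality has a support point with $\overline\pi(x)>\vartheta$.

In both cases $\overline\pi(x)$ can be computed in polynomial time by linear or convex quadratic programming. The gap property therefore proves NP-hardness.

### 4.1 Cournot firms on a DC network

In a *DC network*, the flow on a line equals its positive susceptance times the difference between the angles at its ends. A line has a limit in $[0,\infty]$ for each direction. There may be transit buses, which have zero net import and no demand. We first show that such networks can impose arbitrary linear inequalities.

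**Lemma 8** Let $\mathcal T\subset\Re^k$ be defined by $\ell$ rational inequalities, with $0\in\mathcal T$. One can construct in polynomial time a DC network with terminals $0,\dots,k$ and at most $2\ell$ transit buses that carries a balanced import vector $(r_0,\dots,r_k)$ if and only if $(r_1,\dots,r_k)\in\mathcal T$.

*Proof.* Discard inequalities with a zero coefficient vector. On balanced vectors, each remaining inequality can be written as $a^Tr\le b$ with $b\ge0$ and $\sum_{i=0}^ka_i=0$. Scale it so that the positive and negative parts $a^+$ and $a^-$ of $a$ each sum to one.

For this inequality, add two transit buses $u$ and $v$, joined by a line of susceptance $1$. Join terminal $i$ to $u$ with susceptance $a_i^+$ and to $v$ with susceptance $a_i^-$, omitting lines of susceptance zero. Let $\phi$ be the vector of terminal angles, and let $F=\phi_u-\phi_v$ be the flow from $u$ to $v$. Conservation at $u$ and $v$ gives
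$$\phi_u=(a^+)^T\phi-F,\qquad\phi_v=(a^-)^T\phi+F,$$
so $F=a^T\phi/3$. The terminals send into this circuit the flows $\Lambda\phi$, where
$$\Lambda\equiv\operatorname{diag}(a^++a^-)-a^+(a^+)^T-a^-(a^-)^T+\tfrac13aa^T.$$
The matrix $\Lambda$ is symmetric, has zero row sums, and has off-diagonal entries in $[-1,0]$.

Now join each pair of terminals $i\ne j$ directly, with susceptance $\ell+1+\sum\Lambda_{ij}\ge1$, the sum being over all the circuits. The total terminal matrix then has zero row sums and all off-diagonal entries equal to $-(\ell+1)$. Normalizing $\sum_i\phi_i=0$, we obtain $r=-(\ell+1)(k+1)\phi$. Hence the flow from $v$ to $u$ is $a^Tr/(3(\ell+1)(k+1))$. Limit this flow to $b/(3(\ell+1)(k+1))$, and impose no other limits. □

**Theorem 9** For every fixed $\delta\in(0,\frac12)$, it is NP-hard to compute a $\big((\frac12-\delta)\ln n,\,1\big)$-equilibrium in Instance II. This holds for a DC network with $n$ demand nodes of equal slope and one firm with zero cost and a box strategy set.

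*Proof.* Take a 3SAT formula with $m$ variables, in which each clause has distinct variables. Fix an integer $c>1/\delta$, and put
$$R\equiv m^c,\qquad H\equiv\sum_{i=1}^R1/i,\qquad\beta\equiv25m^2R^2,\qquad P\equiv9m^2\beta,\qquad\eta\equiv\beta^{-4}.$$
Let $g$ be the concave piecewise linear function on $[0,1]$ with $g(0)=0$ and slope $R/i$ on $[(i-1)/R,\,i/R]$. Its slope at $t$ is at most $\min(R,1/t)$. Hence
$$g(1)=H,\qquad g(t)\le Rt,\qquad g(t)-g(st)\le\ln(1/s)\quad(0<s<1).\tag{12}$$

*The network.* For $w\in\Re^{m+1}$, assign to the positive and negative literals of variable $j$ the values $w_j-w_0$ and $2w_0-w_j$, respectively. Let $\mathcal K$ be the polytope of those $w$ for which $0\le w_0\le1$, every literal has a nonnegative value, and the values in every clause sum to at least $w_0$. Let $\mathcal P$ be the polytope of triples $(w,v,u)$ with $w\in\mathcal K$ and
$$0\le v_j\le\min(w_j-w_0,\,2w_0-w_j),\qquad0\le u\le\min\Big(g(w_0),\ Hw_0+R\sum_jv_j\Big).$$
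For $w\in\mathcal K$, the largest feasible $u$ is the concave function
$$\varphi(w)\equiv\min\Big(g(w_0),\ Hw_0+R\sum_{j=1}^m\min(w_j-w_0,\,2w_0-w_j)\Big).$$
We set $\varphi=-\infty$ outside $\mathcal K$.

There are $n\equiv P+2m+2$ demand nodes, all with slope $\beta$:

* $m+1$ plant nodes, with intercept $0$ and imports $-w_j$, at each of which the firm sells $x_j\in[0,3]$;
* $m$ nodes with intercept $0$ and imports $\eta v_j$;
* one node with intercept $1/\eta$ and import $\eta u$;
* $P$ pool nodes with intercept $0$.

By Lemma 8, we can restrict the imports of the first three groups exactly to $(w,v,u)\in\mathcal P$. One pool node serves as terminal $0$, and the other pool nodes are attached to it by unlimited lines. The follower divides the pool's imports equally. With $Z\equiv u+\sum_jv_j$, it therefore maximizes over $\mathcal P$
$$u-\tfrac\beta2\|x-w\|^2-\tfrac{\beta\eta^2}2\big(u^2+\|v\|^2\big)-\tfrac\beta{2P}\big(Q(w)-\eta Z\big)^2.\tag{13}$$
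The firm's profit is $\pi(x)=\beta x^T(w-x)$.

*Removal of $\eta$.* On $\mathcal P$ we have $Q(w)\le3m$ and $Z\le R+m\le\sqrt\beta$. Setting $\eta=0$ in (13) changes it by at most $\beta\eta Z\le\beta^{-5/2}$. Consequently the follower's $w$ is within $2\beta^{-5/2}$ in value of the maximizer $\hat w$ of the $\beta$-strongly concave function
$$\varphi(w)-\tfrac\beta2\|x-w\|^2-\tfrac\beta{2P}Q(w)^2.$$
Thus $\|w-\hat w\|\le2\beta^{-7/4}$. Put $\hat p\equiv\beta(\hat w-x)$. Since $\|x\|\le5\sqrt m$,
$$|\pi(x)-x^T\hat p|\le10\sqrt m\,\beta^{-3/4}\le1/R.\tag{14}$$
The point $\hat w$ is characterized by the condition that
$$q\equiv\hat p+\frac{Q(\hat w)}{9m^2}\,\mathbf 1$$
be a supergradient of $\varphi$ at $\hat w$. Substituting $x=\hat w-\hat p/\beta$ gives
$$x^T\hat p=\hat w^Tq-\frac{Q(\hat w)^2}{9m^2}-\frac{\|\hat p\|^2}\beta.\tag{15}$$

*Unsatisfiable formulas.* Given $w\in\mathcal K$, make each variable true or false according to which of its literals has the larger value. Some clause has only false literals. Each of these literals has the smaller of its variable's two values, so
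$$\sum_j\min(w_j-w_0,\,2w_0-w_j)\ge w_0.$$
By (12), $\varphi(w)=g(w_0)$ throughout $\mathcal K$. For $0<s<1$ we have $s\hat w\in\mathcal K$, and hence
$$(1-s)\,\hat w^Tq\le\varphi(\hat w)-\varphi(s\hat w)\le\ln(1/s).$$
Letting $s\uparrow1$ gives $\hat w^Tq\le1$. By (14) and (15), $\pi(x)\le\vartheta\equiv1+1/R$ for every $x$.

*Satisfiable formulas.* Fix a satisfying assignment. Let $w_0^*=1$, and let $w_j^*$ be $2$ for true variables and $1$ for false ones. Then $w^*\in\mathcal K$ and $\varphi(w^*)=H$. Define $q$ by
$$q^Tw\equiv Hw_0+R\sum_{j\text{ false}}(w_j-w_0)+R\sum_{j\text{ true}}(2w_0-w_j).$$
This linear function majorizes $\varphi$ and equals $H$ at $w^*$. Thus $q$ is a supergradient at $w^*$, and $\|q\|\le4mR$. Put
$$\hat p\equiv q-\frac{Q(w^*)}{9m^2}\,\mathbf 1,\qquad x\equiv w^*-\hat p/\beta.$$
Then $\|\hat p\|\le5mR=\sqrt\beta$, so $x\in[0,3]^{m+1}$. By construction, $\hat w=w^*$ at this $x$. Now (14) and (15) give $\pi(x)\ge H-3$.

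If $1\le\alpha<H-5$, every $(\alpha,1)$-equilibrium therefore has expected profit at least
$$\frac{H-4}\alpha>1+\frac1{H-5}>\vartheta.$$
Finally, $m^{2c}\le n\le229m^4R^2$ and $H\ge\ln R$. Hence
$$H-5\ge(\tfrac12-\tfrac1c)\ln n-8>(\tfrac12-\delta)\ln n\ge1$$
for all sufficiently large $m$. The gap property follows. □

For a fixed number of firms, equal slopes, and data as in Theorem 7(b), the best polynomial-time factor is thus $\frac12\ln n$ to leading order, unless P = NP.

### 4.2 Competitive bidding

We use the hardness of Label Cover [1, 25] in the following form. An instance consists of a bipartite graph $(\mathcal V,\mathcal V',\mathcal E)$, finite label sets $A$ and $A'$, and a map $\psi_{vv'}:A'\to A$ for each edge. A labeling $(a,a')$ satisfies the edge $vv'$ if $\psi_{vv'}(a'(v'))=a(v)$. For every fixed $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all the edges from instances in which no labeling satisfies more than a fraction $\delta$ of them.

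**Theorem 10** Fix $\alpha\ge1$ and $0\le\varepsilon<e^{-\alpha}$. Consider Instance I with one leader, a polyhedral bid set, and a follower solving a linear program with $y\ge0$.

(a) It is NP-hard to compute an $(\alpha,\varepsilon B_1)$-equilibrium.

(b) Suppose that an algorithm, possibly randomized, accesses the follower only through market clearings and succeeds with probability at least $\frac12$. In the worst case, the number of clearings plus the size of its output is exponential in the dimension of the bid set.

*Proof.* Choose rational numbers $\vartheta$ near $e^{-\alpha}$ and $\delta>0$ near $0$, and a large integer $R$. Let $g$ be the concave piecewise linear function on $[0,1]$ with $g(0)=0$ and slope
$$g_i\equiv\min(1-2\delta,\ \vartheta R/i)\qquad\text{on }[(i-1)/R,\,i/R].$$
Write $g(t)=\min_i(g_it+b_i)$ and $H\equiv g(1)<1$. Every piece that is active at $t\in(0,1]$ satisfies $g_it\le\vartheta$.

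As $\delta\to0$, $R\to\infty$, and $\vartheta\to e^{-\alpha}$, the number $H$ tends to
$$\int_0^1\min(1,\,e^{-\alpha}/s)\,ds=(1+\alpha)e^{-\alpha}.$$
We can therefore fix these constants so that $g$ is not linear and
$$(1-\delta)H>\alpha\vartheta+\varepsilon.\tag{16}$$

(a) The leader sets a price $t$ for good $0$ and a price $z_{va}$ for each good $(v,a)\in\mathcal V\times A$, subject to
$$0\le t\le1,\qquad z_{va}\le t,\qquad\sum_{a\in A}(t-z_{va})\le t\quad\forall\,v.$$
The follower minimizes its cost over convex combinations of two kinds of options:

* Contract $i$ buys $g_i$ units of good $0$ and incurs the outside cost $b_i$.
* For a labeling $a'$ of $\mathcal V'$, a bundle buys $H$ units of good $0$. For each edge $vv'$, it also buys $(1-H)/|\mathcal E|$ units of the good $(v,\psi_{vv'}(a'(v')))$. It has no outside cost.

This is a linear program of polynomial size. Indeed, the mixtures of bundles are described by one nonnegative weight for each pair in $\mathcal V'\times A'$, where the weights at each $v'$ sum to the total weight on bundles. Prices lie in $[0,1]$ and every option buys at most one unit, so $B_1\le1$.

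If $t=0$, the profit is zero. If $t>0$, the numbers $(t-z_{va})/t$ form a subprobability distribution on $A$ for each $v$. The bundle for $a'$ costs
$$t-(1-H)\,t\,\gamma,\tag{17}$$
where $\gamma$ is the expected fraction of edges satisfied by $a'$ and labels drawn from these distributions.

On a negative instance, $\gamma\le\delta$. Every bundle then costs at least $(1-\delta)t>g(t)$. The follower uses only contracts that are active at $t$, so $\overline\pi\le\vartheta$.

On a positive instance, take a labeling $(a,a')$ that satisfies all the edges. Let $t=1-\delta$, let $z_{v,a(v)}=0$, and set all other prices equal to $t$. The cheapest bundles cost $Ht$. Since $g$ is concave and not linear, $Ht<g(t)$. Every optimal response therefore pays the leader $(1-\delta)H$. By (16), every $(\alpha,\varepsilon B_1)$-equilibrium has expected profit greater than $\vartheta$. This is the gap property.

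(b) Keep the bid set and the contracts, with a fixed label set of size $|A|\ge2/\delta$. Replace the bundles by a single one, determined by a uniformly random labeling $a^*$ of $\mathcal V$. It buys $H$ units of good $0$ and $(1-H)/|\mathcal V|$ units of each good $(v,a^*(v))$. As in (a), the leader can earn $(1-\delta)H$.

For a fixed bid with $t>0$, formula (17) holds with $\gamma$ equal to an average of $|\mathcal V|$ independent variables in $[0,1]$, each with mean at most $\delta/2$. By Hoeffding's inequality, $\gamma>\delta$ has probability at most $\exp(-\delta^2|\mathcal V|/2)$. When $\gamma\le\delta$ or $t=0$, the profit is at most $\vartheta$, and we let the market clearing return the optimal contract of least index.

Fix the algorithm's random bits, and run it against the follower who has no bundle. Suppose that its queries and output comprise at most $T$ bids. With probability at least $1-T\exp(-\delta^2|\mathcal V|/2)$, none of these bids has $\gamma>\delta$. The run against the true follower is then identical, and its output is not an $(\alpha,\varepsilon B_1)$-equilibrium. Averaging over the random bits gives $T\ge\frac12\exp(\delta^2|\mathcal V|/2)$. □

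The proof uses the pessimistic profit for the deviation and the optimistic profit for the lottery. Theorem 10 therefore remains true under any fixed tie-breaking rule. Its bid set is not a box, and we do not determine the threshold for box-constrained bids.

### 4.3 Consequences for remedial models

A remedial model need not be solvable in polynomial time. Call a remedy *checkable* if it assigns to each rational game a nonempty set of solutions of polynomial length, membership in this set is decidable in polynomial time, and each solution can be converted into a lottery profile in polynomial time.

This class includes every reduction to a problem in PPAD. It also includes the always-solvable remedial models of [21] whose polyhedral constraints and convex quadratic objectives are rational and constructible in polynomial time. Their equilibria are characterized by mixed linear complementarity problems, and a solvable problem of this kind has a rational solution of polynomial length.

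**Corollary 11** Unless NP = coNP, no checkable remedy always yields the approximate equilibria described in Theorem 9 or in Theorem 10(a).

*Proof.* Suppose that such a remedy exists, and apply it to the games constructed above. By the gap property, it has a solution whose support points all satisfy $\overline\pi\le\vartheta$ if and only if the instance is negative. Such a solution is a certificate that can be verified in polynomial time. Hence an NP-hard problem belongs to coNP. □

## References

[1] Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**: 501–555

[2] Balcan MF, Blum A, Mansour Y (2008) Item pricing for revenue maximization. In: *Proceedings of the 9th ACM Conference on Electronic Commerce*, pp 50–59

[3] Bergemann D, Schlag KH (2008) Pricing without priors. *Journal of the European Economic Association* **6**: 560–569

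[4] Borenstein S, Bushnell J, Stoft S (2000) The competitive effects of transmission capacity in a deregulated electricity industry. *RAND Journal of Economics* **31**: 294–325

[5] Briest P, Hoefer M, Krysta P (2012) Stackelberg network pricing games. *Algorithmica* **62**: 733–753

[6] Cardell J, Hitt CC, Hogan WW (1997) Market power and strategic interaction in electricity networks. *Resource and Energy Economics* **19**: 109–137

[7] Carlier G (2023) Fenchel-Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM Journal on Optimization* **33**: 1463–1472

[8] Carvalho M, Dragotto G, Feijoo F, Lodi A, Sankaranarayanan S (2019) When Nash meets Stackelberg. arXiv:1910.06452

[9] Chaudhury BR, Garg J, Sharma E, Song J (2026) Equilibrium pricing in oligopolistic data markets. arXiv:2608.14018

[10] Day CJ, Hobbs BF, Pang JS (2002) Oligopolistic competition in power networks: A conjectured supply function approach. *IEEE Transactions on Power Systems* **17**: 597–607

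[11] Hajiaghayi M, Mahdavi M (2026) Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931

[12] Hajiaghayi M, Shin S (2026) Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216

[13] Hori A, Okuno T, Fukuda EH (2026) A regularized Nikaido-Isoda function approach to multi-leader-follower games. arXiv:2606.20013

[14] Hu X, Ralph D (2007) Using EPECs to model bilevel games in restructured electricity markets with locational prices. *Operations Research* **55**: 809–827

[15] Kapron BM, Samieefar K (2024) The computational complexity of variational inequalities and applications in game theory. arXiv:2411.04392

[16] Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* **20**(5): 223–228

[17] Kulkarni AA, Shanbhag UV (2014) A shared-constraint approach to multi-leader multi-follower games. *Set-Valued and Variational Analysis* **22**: 691–720

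[18] Nemirovski A, Juditsky A, Lan G, Shapiro A (2009) Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* **19**: 1574–1609

[19] Metzler C, Hobbs BF, Pang JS (2003) Nash-Cournot equilibria in power markets on a linearized DC network with arbitrage: Formulations and properties. *Networks and Spatial Economics* **3**: 123–150

[20] Neuhoff K et al. (2005) Network-constrained Cournot models of liberalized electricity markets: The devil is in the details. *Energy Economics* **27**: 495–525

[21] Pang JS, Fukushima M (2005) Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. *Computational Management Science* **2**: 21–56

[22] Radner R (1962) Team decision problems. *Annals of Mathematical Statistics* **33**: 857–881

[23] Roch S, Savard G, Marcotte P (2005) An approximation algorithm for Stackelberg network pricing. *Networks* **46**: 57–67

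[24] Slade ME (1994) What does an oligopoly maximize? *Journal of Industrial Economics* **42**: 45–61

[25] Raz R (1998) A parallel repetition theorem. *SIAM Journal on Computing* **27**: 763–803
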